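\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{\Alph{theorem}}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\supp}{supp}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\HM}{\mathcal{H}^{m-1}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A sharp CLT for Fr\'echet means of open manifolds]{Ricci comparison for the moving cut locus and a sharp Central Limit Theorem for Fr\'echet means of open manifolds}
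\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a Central Limit Theorem for Fr\'echet means on complete, possibly non-compact, Riemannian $m$-manifolds with $\Ric\geq-(m-1)\kappa^2$, with no hypothesis on the cut locus. It applies to continuous densities dominated by a decreasing radial function that has a finite first moment in the model space of curvature $-\kappa^2$. This decay condition is optimal for every $m\geq2$ and $\kappa\geq0$. Without it the sample means may have no $\sqrt n$-limit law, even if the measure vanishes near the cut locus of its mean. The main tool is a Bishop-type inequality: the Riemannian logarithm is Lipschitz in its base point in the $L^1$ sense, with a constant controlled by the lower Ricci bound and the metric near the base point.
\end{abstract}
\maketitle

\section{Introduction}

The asymptotic normality of Fr\'echet sample means, first established by Bhattacharya and Patrangenaru \cite{BP03,BP05}, underlies most large-sample inference on Riemannian manifolds. Its main geometric obstacle is the cut locus, which moves when the base point does. On closed manifolds this motion is now well understood. In this article we treat \emph{open} manifolds, that is, complete non-compact ones, where the cut locus runs off to infinity and may move there arbitrarily fast.

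We begin with the setting. Throughout, $M$ is a complete connected smooth Riemannian manifold of dimension $m\geq2$, without boundary, with distance $\dd$, and $d_p=\dd(p,\cdot)$. Let $\mu$ be a probability measure on $M$ with finite second moment whose Fr\'echet function $F(q)=\int \dd^2(q,x)\,d\mu(x)$ has a unique minimizer $q_o$. Let $q^n$ be a measurable choice of Fr\'echet sample mean of $n$ independent observations with law $\mu$. Bhattacharya and Lin \cite[Corollary 2.3]{BL} asserted a Central Limit Theorem (CLT) for $q^n$ on every complete manifold under the following conditions. Derivatives are taken in normal coordinates at $q_o$, wherever they exist.
\begin{itemize}
\item[(A4)] The first and second derivatives of $d_x^2$ at $q_o$ lie, as functions of $x$, in $L^2(\mu)$ and $L^1(\mu)$ respectively.
\item[(A5)] The oscillation of the second derivative of $d_x^2$ on $B(q_o,\eps)$ tends to $0$ in $L^1(\mu)$ as $\eps\to0$.
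\item[(A6)] The form $\int\Hess d_x^2(q_o)\,d\mu(x)$ is non-singular.
\item[(C)] The measure $\mu$ vanishes on a neighborhood of $\Cut(q_o)$.
\end{itemize}
Eltzner, Galaz-Garc\'ia, Huckemann and Tuschmann \cite{EGHT} found that the proof requires the cut locus to be \emph{topologically stable}. They verified this for closed manifolds and showed that it fails on the flat cylinder. On the Beltrami trumpet even a weaker, metric form of stability fails. Their work leaves open whether the asserted CLT is nevertheless true, and which geometric assumptions can take the place of analytic ones such as (A4) and (A5). As we observe in Proposition~\ref{P:TOP}, topological stability fails on \emph{every} open manifold that has a cut point, so a different notion is needed.

For closed manifolds, Hotz, Le and Wood \cite{HLW} replaced (C) by the continuity of a density near $\Cut(q_o)$. They identified a cut locus term in the Hessian of $F$, extending work of Hotz and Huckemann on the circle \cite{HH}. Their remaining volume and integrability hypotheses were recently removed by Qiu, Yao and Yu \cite{QYY}. On open manifolds it is known that $\mu(\Cut(q_o))=0$ \cite{LH}, and that a CLT follows once $F$ is sufficiently regular \cite{Na}. However, the limit theorems known to us either assume this regularity or assume bounds on the probability of the region swept out by nearby cut loci.

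We show that a lower Ricci bound controls the motion of the cut locus in an integral sense. Let $\Gamma(p)$ be the set of \emph{cleave points} of $p$: points $x$ joined to $p$ by exactly two minimal geodesics, along neither of which $x$ is conjugate to $p$. Let $u_\pm\in T_pM$ and $w_\pm\in T_xM$ be the initial and final unit tangent vectors of these two geodesics. On $\Gamma(p)$ we consider the measure with values in symmetric bilinear forms
\begin{equation}\label{E:Q}
dQ_p=2\,d_p\,\frac{(u_+-u_-)\otimes(u_+-u_-)}{|w_+-w_-|}\,d\HM ,
\end{equation}
and its trace $\tau_p$. This is the cut locus term of \cite{HLW,QYY}. Put $\sn_\kappa(r)=\sinh(\kappa r)/\kappa$ for $\kappa>0$, and $\sn_0(r)=r$.

\begin{theorem}[Comparison for the moving cut locus]\label{T:A}
Suppose that $\Ric\geq-(m-1)\kappa^2$. Fix $o\in M$ and let $A_R=\{R\leq d_o<R+1\}$. There are $\delta,C>0$, depending only on $m$, $\kappa$ and the metric on an arbitrarily small ball about $o$, such that for all $R\geq1$ and $p,q\in B(o,\delta)$,
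\begin{align}
\int_{A_R}|\log_px-\log_qx|\,d\vol(x)&\leq C\,R\,\sn_\kappa(R)^{m-1}\,\dd(p,q),\label{E:A1}\\
\tau_o(A_R)&\leq C\,R\,\sn_\kappa(R)^{m-1}.\label{E:A2}
\end{align}
Here the tangent spaces over $B(o,\delta)$ are identified by normal coordinates at $o$.
\end{theorem}

Away from $o$, no sectional curvature or injectivity radius bound is assumed. Inequality \eqref{E:A2} is an area bound for the cut locus: the cleave points in $A_R$ whose two geodesics leave $o$ at an angle of at least $\theta$ have area at most $C\theta^{-2}\sn_\kappa(R)^{m-1}$, after enlarging $C$.

We call a continuous non-increasing function $g\colon[0,\infty)\to(0,\infty)$ an \emph{envelope}. The relevant condition on $g$ is that it have a finite first moment in the model space:
\begin{equation}\label{E:ENV}
\int_0^\infty r\,g(r)\,\sn_\kappa(r)^{m-1}\,dr<\infty .
\end{equation}

\begin{theorem}[CLT under a lower Ricci bound]\label{T:B}
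Suppose that $\Ric\geq-(m-1)\kappa^2$, and let $g$ be an envelope satisfying \eqref{E:ENV}. Let $\mu$ have finite second moment and unique Fr\'echet mean $q_o$. Suppose that, outside some compact set disjoint from $\Cut(q_o)$, the measure $\mu$ has a density $f=O(g\circ d_{q_o})$ which is continuous at $\HM$-almost every point of $\Cut(q_o)$. Then $F$ is twice differentiable at $q_o$, with Hessian
\begin{equation}\label{E:HESS}
\Lambda=\int_{M\setminus\Cut(q_o)}\Hess d_x^2(q_o)\,d\mu(x)-\int_{\Gamma(q_o)}f\,dQ_{q_o},
\end{equation}
and both integrals converge absolutely. If $\Lambda$ is non-singular, then
\begin{equation}\label{E:CLT}
\sqrt n\,\log_{q_o}q^n\longrightarrow N(0,\Lambda^{-1}\Sigma\Lambda^{-1})\quad\text{in law,}
\end{equation}
where $\Sigma$ is the covariance of $2\log_{q_o}$ under $\mu$. If $\mu$ has a continuous density $O(g\circ d_{q_o})$ on all of $M$, then $F\in C^2(M)$.
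\end{theorem}

When $\Ric\geq0$, decay of order $r^{-m-1-\eps}$ suffices. When $\kappa>0$, decay of order $r^{-2-\eps}e^{-(m-1)\kappa r}$ suffices. Thus the theorem covers Riemannian normal densities $c\exp(-d_p^2/2s^2)$ and their finite mixtures on all complete hyperbolic manifolds, all locally symmetric spaces and all connected Lie groups with left-invariant metrics. For closed $M$ it recovers the CLTs for Fr\'echet means in \cite{EGHT,HLW,QYY}. As in those works, the uniqueness of the mean and the non-singularity of $\Lambda$ remain hypotheses. Corollary~\ref{C:BE} is a version for measures with positive Bakry--\'Emery curvature, which requires no separate assumption on the metric.

Our last result shows that \eqref{E:ENV} is exactly the right condition.

\begin{theorem}[Sharpness]\label{T:C}
Let $m\geq2$ and $\kappa\geq0$, and let $g$ be an envelope for which \eqref{E:ENV} fails. Then there are an open $m$-manifold with $\Ric\geq-(m-1)\kappa^2$ and a measure $\mu$ on it such that:
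\begin{enumerate}
\item $\mu$ has moments of all orders, a unique Fr\'echet mean $q_o$ and a smooth density $O(g\circ d_{q_o})$;
\item conditions \textup{(C)}, \textup{(A4)} and \textup{(A6)} hold;
\item $\sqrt n\log_{q_o}q^n$ does not converge in law.
\end{enumerate}
If $\kappa>0$, the manifold can be taken to have constant curvature $-\kappa^2$, and \textup{(A5)} holds as well. If no lower Ricci bound is imposed, then examples satisfying \textup{(1)--(3)} and \textup{(A5)} exist for every envelope.
\end{theorem}

For $m=2$ and $\kappa=1$ the manifold is the Beltrami trumpet. Hence, with (A4)--(A6) read as above and as in \cite{EGHT}, the conclusion of \cite[Corollary 2.3]{BL} itself fails on open manifolds.

The difficulty in Theorem~\ref{T:A} is that Laplacian comparison concerns derivatives of $\dd(q,x)$ in the integration variable $x$, whereas we need second derivatives in $q$. We write $\dd(q,x)$ as a minimum over a small sphere about $o$ and replace the minimum by a soft minimum. The unbounded part of the Hessian in $q$ then becomes the variance of a Gibbs measure. This regularization is standard in entropic optimal transport \cite{CP}. Related ones are used for the stability of Kantorovich potentials in \cite{KLM,HZ} and, through the heat kernel, for Fr\'echet means in \cite{Cao}. The new ingredient is Lemma~\ref{L:DIV}, which shows that this variance obeys the same divergence inequality as the volume does in the proof of Bishop's theorem.

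Sections~\ref{S:MEANS} and \ref{S:CUT} collect what we need about sample means and the cut locus. Section~\ref{S:COMP} contains the comparison estimates. Theorems~\ref{T:A} and \ref{T:B} are proved in Section~\ref{S:CLT}, and Theorem~\ref{T:C} in Section~\ref{S:EX}.

\section{Fr\'echet means}\label{S:MEANS}

When a point $o$ is fixed, we identify points $q$ near $o$, and tangent vectors at them, with vectors in $\RR^m=T_oM$ by normal coordinates. In particular $|q|=\dd(o,q)$. Let $Y_1,Y_2,\dots$ be independent with law $\mu$. A Fr\'echet sample mean $q^n$ is a measurable minimizer of $F_n(q)=\frac1n\sum_{i\leq n}\dd^2(q,Y_i)$. If $\mu$ has finite second moment and unique mean $o$, then $q^n\to o$ almost surely \cite[Theorem 2.3]{BP03}.

The probabilistic input is van der Vaart's theorem on M-estimators \cite[Theorem 5.23]{vdV}, whose method was applied to Fr\'echet means in \cite{EH,Pal}. We need it along subsequences.

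\begin{lem}\label{L:M}
Let $\mu$ have finite second moment and unique Fr\'echet mean $o$. Suppose that $\mu(\Cut(o))=0$ and that $F(q)-F(o)\geq c|q|^2$ near $o$ for some $c>0$. Suppose also that, along some sequence of integers $n\to\infty$,
\[
n\big(F(v/\sqrt n)-F(o)\big)\longrightarrow\tfrac12\Lambda(v,v)
\]
locally uniformly in $v$, where $\Lambda$ is positive definite. Then \eqref{E:CLT} holds along this sequence.
\end{lem}

\begin{proof}
Near $o$, the function $q\mapsto\dd^2(q,x)$ is Lipschitz with constant $C(1+d_o(x))\in L^2(\mu)$. For $\mu$-a.e.\ $x$ it is differentiable at $o$, with gradient $-2\log_ox$. This gradient has mean zero because $o$ minimizes $F$. The Lipschitz bound and the quadratic growth of $F$ imply that $\hat v_n=\sqrt n\,q^n$ is tight, by \cite[Theorem 5.52 and the proof of Corollary 5.53]{vdV}. Put $Z_n=2n^{-1/2}\sum_{i\leq n}\log_oY_i$. By \cite[Lemma 19.31]{vdV} and the hypothesis, every tight sequence of random vectors $v_n$ satisfies
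\[
n\big(F_n(v_n/\sqrt n)-F_n(o)\big)=\tfrac12\Lambda(v_n,v_n)-\langle v_n,Z_n\rangle+o_P(1)
\]
along the given sequence. Comparing $v_n=\hat v_n$ with $v_n=\Lambda^{-1}Z_n$ gives $\hat v_n=\Lambda^{-1}Z_n+o_P(1)$.
\end{proof}

\section{The Riemannian cut locus}\label{S:CUT}

\subsection{Background}\label{SS:BACK}
The relation $x\in\Cut(q)$ is symmetric and closed in $M\times M$, and $\dd^2$ is smooth on its complement. Each $\Cut(q)$ has volume zero. The cut time $t\colon UM\to(0,\infty]$ is continuous on the unit tangent bundle. See \cite[Chapter III, Section 4]{Sa} for these facts. We also use the following theorem of Hebda.

\begin{prop}[\cite{He}; see also \cite{AG}]\label{P:HEBDA}
The set $\Gamma(o)$ is a smooth hypersurface, relatively open in $\Cut(o)$. The closed set $Z=\Cut(o)\setminus\Gamma(o)$ satisfies $\HM(Z)=0$.
\end{prop}

Let $x_0\in\Gamma(o)$. Near $(o,x_0)$ we have $\dd^2=\min\{c_+,c_-\}$, where the smooth functions $c_\pm(q,x)$ are the squared lengths of the continuations of the two geodesics. For $q=o$ and $x\in\Gamma(o)$, first variation gives $\nabla_qc_\pm=-2d_ou_\pm$ and $\nabla_xc_\pm=2d_ow_\pm$. Put $D=c_+-c_-$. Let $x=(x',t)$ be Fermi coordinates about $\Gamma(o)$, with the signed distance $t$ oriented so that $\partial_tD>0$. The zero set of $D(q,\cdot)$ is then a smooth graph $t=\zeta(q,x')$ with $\zeta(o,\cdot)=0$. At $q=o$ and $t=0$,
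\begin{equation}\label{E:ZETA}
\nabla_qD=-2d_o(u_+-u_-),\qquad\partial_tD=2d_o|w_+-w_-|,\qquad\nabla_q\zeta=\frac{u_+-u_-}{|w_+-w_-|}.
\end{equation}

Given $o$, we fix $\delta\leq1/10$ so small that the following hold on $B(o,20\delta)$: any two points are joined by a unique minimal geodesic, which stays in this ball; the function $\dd^2$ is smooth; and $\Hess d_p^2$ is positive definite for each $p$ in the ball. We write
\[
B=B(o,\delta),\qquad S=\{d_o=2\delta\},\qquad\Omega=\{d_o>3\delta\}.
\]
Since $d_o^2$ is strictly convex there, a minimal geodesic from $q\in\overline B$ to $x\in\overline\Omega$ meets $S$ at exactly one point $y$, and does so transversally. We have $d_x\leq d_y+\dd(y,x)$, with equality at $q$. Together with the smoothness of $\dd^2$ near $(o,o)$, this gives the well-known upper bound (cf.\ \cite[Lemma 3.1]{LH})
\begin{equation}\label{E:UPPER}
\Hess d_x^2(q)\leq C(1+d_o(x))\,\mathrm{Id}\qquad\text{for }q\in B,\ x\notin\Cut(q).
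\end{equation}

\subsection{Topological stability}
Following \cite{EGHT}, $\Cut(p)$ is called \emph{topologically stable} if each of its neighborhoods contains $\Cut(q)$ for all $q$ close enough to $p$.

\begin{prop}\label{P:TOP}
If $M$ is open and $\Cut(p)\neq\emptyset$, then $\Cut(p)$ is not topologically stable.
\end{prop}

\begin{proof}
The set $\{u\in U_pM: t(u)<\infty\}$ is open and non-empty. It is not all of $U_pM$, because $M$ is non-compact. Since $U_pM$ is connected, this set has a boundary point, at which $t=\infty$. Hence there are points $x_j\in\Cut(p)$ tending to infinity.

By symmetry, $p=\exp(t(v_j)v_j)$ for a unit vector $v_j$ at $x_j$. The map $v\mapsto\exp(t(v)v)$ is continuous near $v_j$ in $UM$, and $\Cut(p)$ is nowhere dense. So we can move $v_j$ to a unit vector based at some $x_j'\in B(x_j,1)\setminus\Cut(p)$ whose cut point $p_j$ lies within $1/j$ of $p$. The set $M\setminus\{x_1',x_2',\dots\}$ is an open neighborhood of $\Cut(p)$. It contains no $\Cut(p_j)$, since $x_j'\in\Cut(p_j)$.
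\end{proof}

\section{A comparison theorem for the logarithm}\label{S:COMP}

\subsection{The setting}
We fix $o$ and work with a measure $\omega=e^{-U}\vol$, where $U$ is smooth. Our only global assumption is the following Laplacian comparison.
\begin{itemize}
\item[(H)] There is a bounded, continuous, non-increasing function $h\colon\RR\to\RR$ such that
\[
-\int\langle\nabla\chi,\nabla d_y\rangle\,d\omega\leq\int\chi\,h(d_y)\,d\omega
\]
for all $y\in S$ and all \emph{test functions} $\chi$, by which we mean non-negative Lipschitz functions with compact support in $\Omega$.
\end{itemize}
Put
\[
H(r)=h(r-4\delta),\qquad J(r)=\exp\int_0^rH(s)\,ds .
\]
If $U=0$ and $\Ric\geq-(m-1)\kappa^2$, then (H) holds with $h(r)=(m-1)(\sn_\kappa'/\sn_\kappa)(\max\{r,\delta\})$, by the distributional Laplacian comparison theorem. In this case $J(r)$ is comparable to $\sn_\kappa(r)^{m-1}$ for $r\geq1/2$.

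In this section, $c$ and $C$ denote positive constants depending only on $\sup|h|$ and on the metric and $U$ near $o$. A constant $C_R$ may also depend on $R$ and on $M$.

\begin{definition}
For a bounded Borel set $E\subset\Omega$, let
\[
\LL(E)=\sup_{p\neq q\in B}\frac1{|p-q|}\int_E|\log_px-\log_qx|\,d\omega(x).
\]
Let $\LL_0(E)$ be the limit superior of the same quotient as $p,q\to o$.
\end{definition}

The aim of this section is the following result.

\begin{thm}\label{T:EST}
Assume \textup{(H)}.
\begin{enumerate}
\item For all $R\geq1/2$ we have $\omega(A_R)\leq CJ(R)$ and $\LL(A_R)\leq CRJ(R)$.
\item If a test function $\chi$ is supported in $B(o,R)$ and $\chi\geq1$ on $E$, then
\[
\LL_0(E)\leq C_R\int(\chi+|\nabla\chi|)\,d\omega .
\]
\end{enumerate}
\end{thm}

\subsection{The soft distance}
For $q\in\overline B$, $x\in\overline\Omega$ and $y\in S$, consider the excess
\[
e_y=\dd(q,y)+\dd(y,x)-\dd(q,x)\in[0,6\delta].
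\]
It vanishes exactly at the points where minimal geodesics from $q$ to $x$ cross $S$. Let $\nu$ be the normalized area measure of $S$. For small $\eps>0$, define
\[
\phi(q,x)=-\eps\log\int_Se^{-(\dd(q,y)+\dd(y,x))/\eps}\,d\nu(y),\qquad
\pi_y=e^{(\phi-\dd(q,y)-\dd(y,x))/\eps}.
\]
Then $\pi_y\,d\nu(y)$ is a probability measure on $S$ depending on $(q,x,\eps)$. We write $\EE$ for expectation with respect to it. If two variables $y,z$ occur under $\EE$, they are independent.

The excess is $2$-Lipschitz in $y$ and has a zero, so $\int e^{-e_y/\eps}d\nu\geq c\eps^{m-1}$. Hence, uniformly in $q$ and $x$,
\begin{equation}\label{E:SOFT}
0\leq\phi-\dd(q,x)\leq C\eps\log(1/\eps),\qquad\EE\,e_y^2\leq C\eps^{4/3}.
\end{equation}
For the second bound, note that the set $\{e_y>\eps^{2/3}\}$ has probability at most $C\eps^{1-m}\exp(-\eps^{-1/3})$. We take $\eps$ so small that $\phi\leq\dd(q,x)+\delta$. Then
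\begin{equation}\label{E:SHIFT}
|\phi-d_o(x)|\leq2\delta,\qquad d_y(x)\geq\phi-4\delta,\qquad h(d_y(x))\leq H(\phi)\qquad(y\in S).
\end{equation}

For a unit vector $v\in T_qM$, put $\psi_y=\langle\nabla d_y(q),v\rangle\in[-1,1]$. This is a $C$-Lipschitz function of $y$ that does not depend on $x$. Let
\[
V=\EE(\psi_y-\EE\psi)^2=\tfrac12\EE(\psi_y-\psi_z)^2 .
\]
The function $\phi$ is smooth in $q$, with
\begin{equation}\label{E:QDER}
\nabla_q\phi=\EE\,\nabla d_y(q),\qquad\Hess_q\phi(v,v)=\EE\Hess d_y(q)(v,v)-V/\eps .
\end{equation}

\begin{lem}\label{L:RED}
Let $0<\rho\leq\delta$ and let $E\subset\Omega\cap B(o,R)$ be a Borel set. For $p_0,p_1\in B(o,\rho)$,
\[
\int_E|\log_{p_0}x-\log_{p_1}x|\,d\omega\leq C(1+R)\,|p_0-p_1|\Big(\omega(E)+\limsup_{\eps\to0}\ \sup_{|q|<\rho,\ v}\ \frac1\eps\int_EV\,d\omega\Big).
\]
\end{lem}

\begin{proof}
If $x\notin\Cut(q)$, the excess has a single zero, at which the Gibbs measure concentrates as $\eps\to0$. By \eqref{E:SOFT} and \eqref{E:QDER}, the vector field $-\phi\nabla_q\phi$ then converges to $\log_qx$. By \eqref{E:QDER} again, its coordinate derivative in $q$ is bounded by $C(1+R)(1+\eps^{-1}\sum_iV_i)$, where $V_1,\dots,V_m$ are the variances associated with an orthonormal frame. Integrate this bound along the coordinate segment from $p_0$ to $p_1$ and over $E$, and apply Fatou's lemma.
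\end{proof}

Close to $o$, the variance is controlled by the local geometry.

\begin{lem}\label{L:INIT}
If $3\delta\leq d_o(x)\leq5\delta$, then $V\leq C\eps$.
\end{lem}

\begin{proof}
The excess has a unique zero $y_0\in S$. The function $d_q+d_x$ on $M$ has a critical point at $y_0$. Its Hessian there is positive semidefinite, with kernel spanned by the tangent vector of the geodesic from $q$ to $x$. This vector is transverse to $S$, so $y_0$ is a non-degenerate minimum of the excess on $S$. The pairs $(q,x)$ under consideration form a compact set, and the excess is smooth in $(q,x,y)$. Therefore $c\,\dd^2(y,y_0)\leq e_y\leq C\dd^2(y,y_0)$, and
\[
V\leq C\,\EE\,\dd^2(y,y_0)\leq C\,\frac{\int_S\dd^2(y,y_0)\,e^{-c\,\dd^2(y,y_0)/\eps}\,d\nu}{\int_Se^{-C\dd^2(y,y_0)/\eps}\,d\nu}\leq C\eps .\qedhere
\]
\end{proof}

\subsection{The divergence inequalities}
We now fix $q$, $v$ and $\eps$, and take all gradients in $x$. The functions $\phi$ and $\pi_y$ are locally Lipschitz in $x$, uniformly in $y$. By Fubini's theorem, for almost every $x$ the unit vector $w_y=\nabla d_y(x)$ exists for $\nu$-almost every $y$. At such $x$ we may differentiate under the integral sign. This gives
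\[
b:=\nabla\phi=\EE w_y,\qquad\nabla\pi_y=\pi_y(b-w_y)/\eps .
\]
Put
\[
\xi_y=w_y-b,\qquad\sigma^2=\EE|\xi_y|^2=1-|b|^2,\qquad X=\tfrac12\EE\big[(\psi_y-\psi_z)^2w_y\big].
\]
The vector field $X$ should be thought of as the flux of the variance along the minimal geodesics.

\begin{lem}\label{L:DIV}
We have $|X|\leq V$ and $0\leq V-\langle X,b\rangle\leq2\sigma^2$ almost everywhere. Moreover, under \textup{(H)}, every test function $\chi$ satisfies
\begin{align}
\frac1\eps\int\chi\,\sigma^2\,d\omega&\leq\int\big(\chi H(\phi)+\langle\nabla\chi,b\rangle\big)\,d\omega,\label{E:DIV1}\\
-\int\langle\nabla\chi,X\rangle\,d\omega&\leq\int\chi H(\phi)\,V\,d\omega.\label{E:DIV2}
\end{align}
\end{lem}

\begin{proof}
Let $k_y=\frac12\int(\psi_y-\psi_z)^2\pi_y\pi_z\,d\nu(z)$. Then
\[
0\leq k_y\leq2\pi_y,\qquad\int k_y\,d\nu=V,\qquad\int k_yw_y\,d\nu=X .
\]
So $|X|\leq V$. Also $V-\langle X,b\rangle=\int k_y(1-\langle w_y,b\rangle)\,d\nu$, which lies between $0$ and $2\,\EE(1-\langle w_y,b\rangle)=2\sigma^2$.

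To prove \eqref{E:DIV1}, apply (H) to the test function $\chi\pi_y$, use \eqref{E:SHIFT}, and integrate over $y$. The inequality follows because $\int\langle\nabla\pi_y,w_y\rangle\,d\nu=(|b|^2-1)/\eps=-\sigma^2/\eps$.

Doing the same with the test function $\chi k_y$, we obtain
\[
-\int\langle\nabla\chi,X\rangle\,d\omega\leq\int\chi\,\big(H(\phi)V+I\big)\,d\omega,\qquad I=\int_S\langle\nabla k_y,w_y\rangle\,d\nu(y).
\]
It remains to show that $I\leq0$. Since $\nabla(\pi_y\pi_z)=\pi_y\pi_z(2b-w_y-w_z)/\eps$,
\[
\eps I=\tfrac12\EE\big[(\psi_y-\psi_z)^2\langle2b-w_y-w_z,w_y\rangle\big].
\]
We may symmetrize the inner product in $y$ and $z$. Because $|w_y|=|w_z|=1$, its symmetrization is
\[
\langle b,w_y\rangle+\langle b,w_z\rangle-1-\langle w_y,w_z\rangle=-\langle\xi_y,\xi_z\rangle-\sigma^2 .
\]
Expanding $(\psi_y-\psi_z)^2$ and using $\EE\xi_y=0$, we find
\[
\eps I=\big|\EE[(\psi_y-\EE\psi)\,\xi_y]\big|^2-V\sigma^2 .
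\]
This is non-positive by the Cauchy--Schwarz inequality.
\end{proof}

Since $|b|\leq1$ and $H$ is bounded, \eqref{E:DIV1} implies
\begin{equation}\label{E:SIGMA}
\frac1\eps\int\chi\,\sigma^2\,d\omega\leq C\int(\chi+|\nabla\chi|)\,d\omega .
\end{equation}

\subsection{Proof of Theorem~\ref{T:EST}}
All estimates below are uniform in $q$ and $v$. Integrals are taken with respect to $\omega$, and functions of one real variable are evaluated at $\phi$.

(1) Let $\eta$ be a $(1/\delta)$-Lipschitz function with values in $[0,1]$ that vanishes on $\{d_o\leq4\delta\}$ and equals $1$ on $\{d_o\geq5\delta\}$. Let $\lambda\colon\RR\to[0,1]$ be smooth and non-increasing, with $|\lambda'|\leq1$, and vanishing for large arguments. Put $W=\lambda/J$. Then
\[
W'+HW=-|\lambda'|/J,\qquad|W'|\leq C/J,
\]
and $\chi=\eta\,W(\phi)$ is a test function. On the support of $\nabla\eta$ we have $W(\phi)\leq C$.

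We first insert $\chi$ into \eqref{E:DIV1}. Since $\langle\nabla\chi,b\rangle=\eta W'(1-\sigma^2)+W\langle\nabla\eta,b\rangle$, we get
\[
\frac1\eps\int\frac{\eta\lambda\sigma^2}J+\int\frac{\eta|\lambda'|}J\leq C+\int\eta|W'|\sigma^2 .
\]
For fixed $\lambda$, the last integral is $O(\eps)$ by \eqref{E:SIGMA}. Hence
\begin{equation}\label{E:STEP1}
\limsup_{\eps\to0}\Big(\frac1\eps\int\frac{\eta\lambda\sigma^2}J+\int\frac{\eta|\lambda'|}J\Big)\leq C,
\end{equation}
with $C$ independent of $\lambda$. Taking $\lambda=1$ on $(-\infty,T]$, we obtain, for every $T$ and with the same $C$,
\begin{equation}\label{E:STEP1B}
\limsup_{\eps\to0}\frac1\eps\int_{\{\phi\leq T\}}\frac{\eta\sigma^2}J\leq C .
\end{equation}

Next we insert $\chi$ into \eqref{E:DIV2}. Writing $\langle X,b\rangle=V-(V-\langle X,b\rangle)$ and using the pointwise bounds of Lemma~\ref{L:DIV}, we get
\[
\int\frac{\eta|\lambda'|V}J\leq\int W|\nabla\eta|\,V+2\int\eta|W'|\sigma^2 .
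\]
The first integral on the right is at most $C\eps$ by Lemma~\ref{L:INIT}. The second is controlled by \eqref{E:STEP1B}, because $|W'|\leq C/J$ and $W'$ vanishes for large arguments. Thus
\begin{equation}\label{E:STEP2}
\limsup_{\eps\to0}\frac1\eps\int\frac{\eta|\lambda'|V}J\leq C,
\end{equation}
again with $C$ independent of $\lambda$.

Now choose $\lambda$ with $|\lambda'|\geq1/4$ on $[R-1,R+2]$. On $A_R$ we have $\eta=1$ and, by \eqref{E:SHIFT}, $\phi\in[R-1,R+2]$. In particular $J(\phi)\leq CJ(R)$ there. So \eqref{E:STEP1} and \eqref{E:STEP2} give
\[
\omega(A_R)\leq CJ(R),\qquad\limsup_{\eps\to0}\frac1\eps\int_{A_R}V\leq CJ(R).
\]
Lemma~\ref{L:RED} completes the proof of (1).

(2) Let $x\in\Omega\cap B(o,R)$, and let $y,z\in S\setminus\Cut(x)$. We have $y=\exp_x(-d_y(x)w_y)$, and $\exp$ is Lipschitz on compact subsets of $TM$. Hence
\[
\dd(y,z)\leq C_R\big(|w_y-w_z|+e_y+e_z+|\dd(q,y)-\dd(q,z)|\big).
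\]
Since $d_o$ is constant on $S$, the function $d_q|_S$ has Lipschitz constant at most $C|q|$. So if $|q|<\rho$, with $\rho$ small depending on $R$, the last term can be absorbed into the left-hand side. Squaring, taking expectations and using \eqref{E:SOFT}, we obtain
\[
V\leq C\,\EE\,\dd^2(y,z)\leq C_R(\sigma^2+\eps^{4/3})
\]
for almost every such $x$. The claim now follows from \eqref{E:SIGMA} and Lemma~\ref{L:RED}.\qed

\section{A Central Limit Theorem for open manifolds}\label{S:CLT}

\subsection{The Hessian of the Fr\'echet function}
A vector field $G$ is \emph{strictly differentiable} at $o$, with derivative $\Lambda$, if $G(p)-G(q)=\Lambda(p-q)+o(|p-q|)$ as $p,q\to o$. A vector field that is strictly differentiable at every point is of class $C^1$. We identify bilinear forms on $T_oM$ with linear maps.

\begin{prop}\label{P:DIFF}
Assume \textup{(H)}. Let $f\geq0$ be a locally bounded Borel function that is continuous at $\HM$-almost every point of $\Cut(o)$ and satisfies
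\begin{equation}\label{E:SUM}
\sum_{k\geq1}k\,J(k)\sup_{A_k}f<\infty .
\end{equation}
Then the vector field $G_f(q)=-2\int\log_qx\,f(x)\,d\omega(x)$ is strictly differentiable at $o$, with derivative
\[
\Lambda(f)=\int\Hess d_x^2(o)\,f(x)\,d\omega(x)-\int_{\Gamma(o)}fe^{-U}\,dQ_o .
\]
Both integrals converge absolutely.
\end{prop}

\begin{proof}
By Theorem~\ref{T:EST}(1) we have $\int(1+d_o)f\,d\omega<\infty$, so $G_f$ is well defined.

Suppose first that $f$ has compact support in $M\setminus Z$. The computation in this case is the one behind the formulas of \cite{HLW,QYY}. By a partition of unity, we may assume that the support either avoids $\Cut(o)$ or lies in a small neighborhood of a cleave point. In the first case $\log_qx$ is smooth for $q$ near $o$, and the claim is clear. In the second case, with the notation of Section~\ref{SS:BACK},
\[
G_f(q)=\int\nabla_qc_+\,f\,d\omega-\int_{\{t>\zeta(q,x')\}}\nabla_qD\,f\,d\omega .
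\]
In $G_f(p)-G_f(q)$, the variation of the smooth integrands produces the first term of $\Lambda(f)$ applied to $p-q$, up to an error $o(|p-q|)$. The variation of the domain produces the signed integral of $\nabla_qD\,f$ over the region between $t=\zeta(q,x')$ and $t=\zeta(p,x')$. Since $f$ is bounded and is continuous at $(x',0)$ for almost every $x'$, dominated convergence shows that this integral equals
\[
\int_{\Gamma(o)}\nabla_qD\,\langle\nabla_q\zeta,p-q\rangle\,fe^{-U}\,d\HM+o(|p-q|),
\]
where the gradients are evaluated at $o$. By \eqref{E:ZETA} and \eqref{E:Q}, this is the second term of $\Lambda(f)$.

In general, choose an increasing sequence of continuous functions $\chi_j\colon M\to[0,1]$ with compact support in $M\setminus Z$, such that each compact subset of $M\setminus Z$ eventually lies in $\{\chi_j=1\}$. We claim that
\begin{equation}\label{E:TAIL}
\beta_j:=\limsup_{p,q\to o}\frac1{|p-q|}\int|\log_px-\log_qx|\,(1-\chi_j)f\,d\omega\longrightarrow0 .
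\end{equation}
Fix an integer $R\geq1$. By Proposition~\ref{P:HEBDA}, the compact set $Z\cap\overline B(o,R)$ can be covered by finitely many balls $B(x_i,r_i)$, with $x_i$ in this set, $r_i<\delta$ and $\sum r_i^{m-1}$ as small as we wish. Let $O$ be their union. The test function $\chi=\max_i(2-d_{x_i}/r_i)_+$ is at least $1$ on $O$ and satisfies $\int(\chi+|\nabla\chi|)\,d\omega\leq C_R\sum r_i^{m-1}$. By Theorem~\ref{T:EST}(2), we can therefore make $\LL_0(O)$ arbitrarily small. For large $j$ we have $\chi_j=1$ on $\overline B(o,R)\setminus O$, so Theorem~\ref{T:EST}(1) gives
\[
\beta_j\leq\LL_0(O)\sup_{B(o,R+1)}f+C\sum_{k\geq R}k\,J(k)\sup_{A_k}f .
\]
Choosing first $R$ and then $O$ proves \eqref{E:TAIL}.

For $i\geq j$ we have $\|\Lambda(\chi_if)-\Lambda(\chi_jf)\|\leq2\beta_j$. So $\Lambda(\chi_jf)$ converges, and by \eqref{E:TAIL} its limit is the strict derivative of $G_f$ at $o$. Finally, the forms $C(1+d_o(x))\,\mathrm{Id}-\Hess d_x^2(o)$ and $dQ_o$ are positive semidefinite, by \eqref{E:UPPER} and \eqref{E:Q}. The sum of their integrals, against $\chi_jf\,d\omega$ and $\chi_jfe^{-U}$ respectively, stays bounded as $j\to\infty$. Monotone convergence of the traces shows that both integrals in $\Lambda(f)$ converge absolutely, and then $\Lambda(\chi_jf)\to\Lambda(f)$.
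\end{proof}

\subsection{Proof of Theorem~\ref{T:A}}
Take $U=0$. Inequality \eqref{E:A1} is Theorem~\ref{T:EST}(1). For \eqref{E:A2}, choose a continuous function $f$ with values in $[0,1]$ that equals $1$ on $A_R$ and vanishes outside $A_{R-1/2}\cup A_{R+1/2}$. By Theorem~\ref{T:EST}(1), we have $\|\Lambda(f)\|\leq CRJ(R)$. Proposition~\ref{P:DIFF}, the bound \eqref{E:UPPER} and the volume bound then give
\[
\tau_o(A_R)\leq\int\operatorname{tr}\Hess d_x^2(o)\,f\,d\vol-\operatorname{tr}\Lambda(f)\leq CRJ(R).
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{T:B}}
Take $o=q_o$ and $U=0$. Let $K$ be the compact set in the hypothesis, and write $\mu=\mu|_K+f\,\vol$ with $f=0$ on $K$. Since $K\cap\Cut(o)=\emptyset$, the function $\dd^2$ is smooth on a neighborhood of $\{o\}\times K$, and $\mu(\Cut(q))=0$ for all $q$ near $o$. By dominated convergence, $F$ is differentiable near $o$ and
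\[
\nabla F(q)=\int_K\nabla d_x^2(q)\,d\mu(x)+G_f(q).
\]
The first term is smooth. As $g$ is non-increasing and $\sn_\kappa(r+1)\leq C\sn_\kappa(r)$ for $r\geq1$, condition \eqref{E:ENV} implies \eqref{E:SUM}. Proposition~\ref{P:DIFF} now shows that $\nabla F$ is differentiable at $o$ with derivative \eqref{E:HESS}. Since $o$ is a minimum,
\[
F(q)=F(o)+\tfrac12\Lambda(q,q)+o(|q|^2),
\]
and $\Lambda$ is positive semidefinite. If it is non-singular, Lemma~\ref{L:M} yields \eqref{E:CLT}.

Suppose finally that $\mu$ has a continuous density $f=O(g\circ d_{q_o})$ on $M$. For any $p\in M$ we have $f=O(\tilde g\circ d_p)$, where $\tilde g(r)=g((r-\dd(p,q_o))_+)$ also satisfies \eqref{E:ENV}. So Proposition~\ref{P:DIFF} applies at every point, and $\nabla F=G_f$ is of class $C^1$.\qed

\medskip
The curvature hypothesis may also be placed on the measure instead of the metric.

\begin{cor}\label{C:BE}
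Let $\mu=e^{-U}\vol$ be a probability measure on a complete manifold, with $U$ smooth and $\Ric+\Hess U\geq k_0>0$. Then $F$ is finite and of class $C^2$. If the Fr\'echet mean $q_o$ is unique, the Hessian of $F$ at $q_o$ is given by \eqref{E:HESS}, and \eqref{E:CLT} holds whenever it is non-singular.
\end{cor}

\begin{proof}
Take $\omega=\mu$, fix any $o$, and let $\Delta_\omega=\Delta-\langle\nabla U,\nabla\,\cdot\,\rangle$. By Bochner's formula, $\Delta_\omega d_y$ has derivative at most $-k_0$ along unit speed minimal geodesics from $y\in S$ (cf.\ \cite{WW}). On $\{d_y=\delta\}$ it is bounded by a constant $C_0$ independent of $y$. Hence $\Delta_\omega d_y\leq C_0-k_0(d_y-\delta)$ on $\Omega\setminus\Cut(y)$. As in the unweighted case, integration by parts in polar coordinates about $y$ extends this inequality to $\Omega$ in the sense of distributions. So (H) holds with $h(r)=\max\{-1,\,C_0-k_0(r-\delta)_+\}$, and $J(r)=O(e^{-r})$. Theorem~\ref{T:EST}(1) shows that $F$ is finite. Proposition~\ref{P:DIFF} applies with $f=1$, and we conclude as above.
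\end{proof}

\section{Counterexamples}\label{S:EX}

\subsection{Mass at infinity}
We first give a necessary condition for the CLT that holds on every open manifold. The idea is to place thin layers of mass beside the cut locus, farther and farther out, so that $F$ has different Hessians at different scales. Oscillation of $F$ between scales was used on the circle in \cite[Example VII.3]{Na}. Here it is produced by a smooth density satisfying (C).

\begin{prop}\label{P:EX}
Let $o\in M$, and let $g$ be an envelope such that $\int_{\{d_o\geq R\}}g(d_o)\,d\tau_o=\infty$ for every $R$. Then there is a measure $\mu$ with Fr\'echet mean $o$ satisfying \textup{(1)--(3)} of Theorem~\ref{T:C}. If $M$ has non-positive sectional curvature, then $\mu$ also satisfies \textup{(A5)}.
\end{prop}

\begin{proof}
Fix $\rho<\delta/3$ so small that, for every $x\in B(o,\rho)$, the coordinate Hessian of $d_x^2$ on $B(o,3\rho)$ is at least $\frac32\,\mathrm{Id}$. By hypothesis, there are smooth functions $0\leq a_j\leq g(d_o)$, $j\geq1$, with $\int a_j\,d\tau_o=1/10$, whose supports are disjoint compact subsets of $M\setminus(Z\cup B)$ tending to infinity. Passing to a subsequence, we may assume that the forms $Q_j=\int a_j\,dQ_o$ converge to a form $Q$. It has trace $1/10$. Below, $C_j$ denotes constants that depend on $a_j$ but not on the numbers $\ell_j$ to be chosen.

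\emph{Step 1: one layer.} Let $s(x)$ be the distance from $x$ to $\Cut(o)$. Let $x\in\supp a_j$ with $s(x)>0$ small, and let $q$ be near $o$. Denote by $c$ the one of the two branches $c_\pm$ that is smaller at $(o,x)$, and by $c'$ the other. Then
\[
\dd^2(q,x)=c(q,x)-\Theta(q,x),\qquad\Theta=(c-c')_+ .
\]
In Fermi coordinates, $\Theta=|D|$ if $t$ lies between $0$ and $\zeta(q,x')$, and $\Theta=0$ otherwise. Hence $\Theta\leq C_j|q|$, and $\Theta=0$ unless $s(x)\leq C_j|q|$. Moreover, by \eqref{E:ZETA},
\begin{equation}\label{E:THETA}
\int\Theta\,a_j\,d\vol=\frac12\int_{\Gamma(o)}\partial_tD\,\zeta^2\,a_j\,d\HM+o(|q|^2)=\frac12Q_j(q,q)+o(|q|^2).
\end{equation}

For a small number $\ell_j>0$, let $f_j=a_j\,\chi_j(s)$. Here $\chi_j$ is smooth with values in $[0,1]$, equals $1$ on $[2\ell_j^3,\ell_j/2]$, and vanishes outside $[\ell_j^3,\ell_j]$. The function $f_j$ is smooth, and its support has volume at most $C_j\ell_j$. Put $\Phi_j(q)=\int\Theta f_j\,d\vol$ if $|q|\leq\ell_j^{1/2}$, and $\Phi_j(q)=0$ otherwise. For $q\in B$, let
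\[
P_j(q)=\Phi_j(q)+\int\big(\dd^2(q,x)-\dd^2(o,x)+2\langle\log_ox,q\rangle\big)f_j(x)\,d\vol(x).
\]
If $\ell_j$ is small enough, then the following hold:
\begin{itemize}
\item[(a)] $0\leq\Phi_j(q)\leq|q|^2/10$, and $\Phi_j(q)=0$ unless $\ell_j^4<|q|\leq\ell_j^{1/2}$;
\item[(b)] $\big|\ell_j^{-4}\Phi_j(\ell_j^2v)-\frac12Q_j(v,v)\big|\leq1/j$ for $|v|\leq j$;
\item[(c)] $|P_j(q)|\leq2^{-j}|q|^2/10$ on $B$;
\item[(d)] $\int\big((1+d_o(x))^{j+1}+\|\Hess d_x^2(o)\|\big)f_j\,d\vol\leq2^{-j}\rho^2/10$.
\end{itemize}
Indeed, (a) follows from \eqref{E:THETA} and the bound on the support of $\Theta$. In (b), replacing $f_j$ by $a_j$ changes $\Phi_j$ only through the region $\{s\leq2\ell_j^3\}$, hence by at most $C_j\,j\,\ell_j^5$, and then \eqref{E:THETA} applies. For (c), if $|q|\leq\ell_j^{1/2}$, Taylor's formula for the smooth branch $c$ gives $|P_j|\leq C_j\ell_j|q|^2$. If $|q|>\ell_j^{1/2}$, the Lipschitz bound for $\dd^2$ gives $|P_j|\leq C_j\ell_j|q|\leq C_j\ell_j^{1/2}|q|^2$. Property (d) holds because the integrand is bounded by $C_j$. We choose the $\ell_j$ inductively so that, in addition, $1/\ell_j\geq2$ is an integer and $\ell_{j+1}\leq\ell_j^{12}$.

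\emph{Step 2: the measure.} By (d), there is a smooth function $f_0\geq0$ supported in $B(o,\rho)$ such that $f=\sum_{j\geq0}f_j$ is a probability density with $\int\log_ox\,f\,d\vol=0$. The mass of $f_0$ is at least $9/10$. Let $\mu=f\,\vol$. The density $f$ is smooth and is $O(g\circ d_o)$. Its support is a closed set disjoint from $\Cut(o)$, so (C) holds. By (d), all moments are finite and (A4) holds.

Define $P_0$ in the same way as $P_j$, with $\Phi_0=0$, and let $\Phi=\sum_j\Phi_j$. Then
\[
F(q)-F(o)=\sum_{j\geq0}P_j(q)-\Phi(q)\qquad(q\in B).
\]
The intervals in (a) are disjoint, so $\Phi\leq|q|^2/10$. On $B(o,3\rho)$ we have $P_0\geq\frac34\cdot\frac9{10}|q|^2$. With (c), this gives
\begin{equation}\label{E:GROWTH}
F(q)-F(o)\geq|q|^2/3\qquad\text{on }B(o,3\rho).
\end{equation}
Furthermore $F(o)\leq2\rho^2$, and $\dd(o,q)\leq\sqrt{F(o)}+\sqrt{F(q)}$ for all $q\in M$. So $F(q)\leq F(o)$ forces $\dd(o,q)<3\rho$. Hence $o$ is the unique Fr\'echet mean.

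\emph{Step 3: two limit laws.} Each $P_j$ is smooth near $o$, with Hessian $\int\Hess d_x^2(o)f_j\,d\vol$ at $o$. By (c) and dominated convergence,
\[
\sum_{j\geq0}P_j(q)=\tfrac12\Lambda_0(q,q)+o(|q|^2),\qquad\Lambda_0=\int\Hess d_x^2(o)\,d\mu(x).
\]
By (a), we have $\sum_{i>j}\Phi_i\leq\ell_{j+1}\leq\ell_j^{12}$. If $v$ is bounded and $j$ is large, (a) also gives $\Phi_i(\ell_j^2v)=0$ for $i<j$, and $\Phi_i(\ell_j^5v)=0$ for $i\leq j$. Using (b), we conclude that
\[
\ell_j^{-4}\Phi(\ell_j^2v)\to\tfrac12Q(v,v),\qquad\ell_j^{-10}\Phi(\ell_j^5v)\to0,
\]
locally uniformly in $v$. By \eqref{E:GROWTH}, both $\Lambda_0-Q$ and $\Lambda_0$ are positive definite. In particular (A6) holds. Lemma~\ref{L:M} applies along $n=\ell_j^{-4}$ with $\Lambda=\Lambda_0-Q$, and along $n=\ell_j^{-10}$ with $\Lambda=\Lambda_0$.

The two limit laws are different. Indeed, $\Sigma$ is positive definite because $\mu$ has a density. So the covariance $\Lambda^{-1}\Sigma\Lambda^{-1}$ determines $(\Sigma^{1/2}\Lambda^{-1}\Sigma^{1/2})^2$, and hence determines the positive definite form $\Lambda$. As $Q\neq0$, assertion (3) of Theorem~\ref{T:C} follows.

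Finally, suppose that the curvature is non-positive. Then $d_x^2$ is twice differentiable at $q$ exactly when $x\notin\Cut(q)$, and in that case $\Hess d_x^2(q)\geq0$. By \eqref{E:UPPER}, the second derivatives on $B$ are bounded by $C(1+d_o(x))$ wherever they exist. They are continuous at $o$ for $x\notin\Cut(o)$. So (A5) follows by dominated convergence.
\end{proof}

\subsection{Proof of Theorem~\ref{T:C}}
It remains to compute $\tau_o$ in two families of examples. They also show that the growth rate in \eqref{E:A2} cannot be improved.

\begin{example}[Trumpets]\label{EX:TRUMPET}
Let $\kappa>0$, and let $\alpha\colon\RR\to(0,\infty)$ be smooth and convex, with $\alpha(0)=1$ and $\alpha(s)\geq e^{\kappa s}$ for all $s$. Equip $M=\RR\times(\RR/2\pi\ZZ)\times\RR^{m-2}$ with the metric
\[
ds^2+\alpha(s)^2\big(d\theta^2+|dz|^2\big),
\]
and let $o=(0,0,0)$. This metric is complete and has non-positive curvature \cite{BO}. In the universal cover, the reflections in the hypersurfaces $\{\theta=\text{const}\}$ are isometries. So the bisectors of consecutive lifts of $o$ are the hypersurfaces on which $\theta$ is an odd multiple of $\pi$. It follows that $\Cut(o)=\Gamma(o)=\{\theta=\pi\}$, and that the two minimal geodesics to $x=(s,\pi,z)$ are mirror images of each other.

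Along these geodesics the quantity $\beta=\alpha^2|\dot\theta|$ is constant. Thus $|u_+-u_-|=2\beta$ and $|w_+-w_-|=2\beta/\alpha(s)$, and
\[
d\tau_o=4\,d_o\,\beta\,\alpha(s)^{m-1}\,ds\,dz .
\]
Let $s\geq0$ and $|z|\leq1$. Then $s\leq d_o(x)\leq s+4$, so at time $t$ the first coordinate of either geodesic is at least $t-4$. Therefore
\[
\pi=\beta\int_0^{d_o(x)}\alpha^{-2}\,dt\leq\beta\int_0^\infty e^{-2\kappa(t-4)}\,dt,
\]
and $\beta$ is bounded below by a positive constant. The hypothesis of Proposition~\ref{P:EX} is thus satisfied whenever
\begin{equation}\label{E:TRUMPET}
\int_0^\infty s\,g(s+4)\,\alpha(s)^{m-1}\,ds=\infty .
\end{equation}
\end{example}

\begin{example}[Capped cones]\label{EX:CONE}
Let $N$ be a complete rotationally symmetric surface of non-negative curvature which, outside a compact cap, is isometric to the flat cone $\{\xi\in\RR^2:|\xi|>1\}/\{\pm1\}$. Such a surface is obtained from a concave warping function whose slope decreases from $1$ to $1/2$. Let $M=N\times\RR^{m-2}$ and $o=((4,0),0)$, and consider $x=((0,t),z)$ with $t\geq4$.

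A path in $N$ from $(4,0)$ to $(0,t)$ that meets the cap has length at least $t+2>\sqrt{16+t^2}$. So the minimal geodesics from $o$ to $x$ are the images of the two straight segments ending at $((0,\pm t),z)$, which stay in the flat region. Hence $x\in\Gamma(o)$, with $|u_+-u_-|=2t/d_o(x)$ and $|w_+-w_-|=8/d_o(x)$. This gives
\[
d\tau_o=t^2\,dt\,dz .
\]
For $|z|\leq t$ we have $t\leq d_o(x)\leq2t$. The hypothesis of Proposition~\ref{P:EX} is thus satisfied whenever $\int_0^\infty g(2t)\,t^m\,dt=\infty$.
\end{example}

Suppose that \eqref{E:ENV} fails. If $\kappa=0$, apply Proposition~\ref{P:EX} to Example~\ref{EX:CONE}. If $\kappa>0$, apply it to Example~\ref{EX:TRUMPET} with $\alpha(s)=e^{\kappa s}$. This metric has constant curvature $-\kappa^2$, and \eqref{E:TRUMPET} holds. For $m=2$ and $\kappa=1$ it is the Beltrami trumpet.

Finally, given an arbitrary envelope $g$, take $\kappa=1$ in Example~\ref{EX:TRUMPET} and choose $\alpha$ with $\alpha(s)\geq1/g(s+4)$ for $s\geq1$. Then \eqref{E:TRUMPET} holds again, and Proposition~\ref{P:EX} gives the last assertion of Theorem~\ref{T:C}.\qed

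\begin{thebibliography}{99}

\bibitem{AG} P.~Angulo Ardoy and L.~Guijarro, \emph{Cut and singular loci up to codimension 3}, Ann. Inst. Fourier (Grenoble) \textbf{61} (2011), 1655--1681.

\bibitem{BL} R.~Bhattacharya and L.~Lin, \emph{Omnibus CLTs for Fr\'echet means and nonparametric inference on non-Euclidean spaces}, Proc. Amer. Math. Soc. \textbf{145} (2017), 413--428.

\bibitem{BP03} R.~Bhattacharya and V.~Patrangenaru, \emph{Large sample theory of intrinsic and extrinsic sample means on manifolds. I}, Ann. Statist. \textbf{31} (2003), 1--29.

\bibitem{BP05} R.~Bhattacharya and V.~Patrangenaru, \emph{Large sample theory of intrinsic and extrinsic sample means on manifolds. II}, Ann. Statist. \textbf{33} (2005), 1225--1259.

\bibitem{BO} R.~L. Bishop and B.~O'Neill, \emph{Manifolds of negative curvature}, Trans. Amer. Math. Soc. \textbf{145} (1969), 1--49.

\bibitem{Cao} Y.~Cao, \emph{Uniform limit theorems for diffusion means on compact Riemannian manifolds}, arXiv:2601.02832.

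\bibitem{CP} S.~Chewi and A.-A. Pooladian, \emph{An entropic generalization of Caffarelli's contraction theorem via covariance inequalities}, arXiv:2203.04954.

\bibitem{EGHT} B.~Eltzner, F.~Galaz-Garc\'ia, S.~F. Huckemann and W.~Tuschmann, \emph{Stability of the cut locus and a Central Limit Theorem for Fr\'echet means of Riemannian manifolds}, Proc. Amer. Math. Soc. \textbf{149} (2021), 3947--3963; arXiv:1909.00410.

\bibitem{EH} B.~Eltzner and S.~F. Huckemann, \emph{A smeary central limit theorem for manifolds with application to high-dimensional spheres}, Ann. Statist. \textbf{47} (2019), 3360--3381.

\bibitem{HZ} B.-X. Han and Z.-N. Zhu, \emph{Stability of Kantorovich potentials via heat kernel regularization}, arXiv:2609.39213.

\bibitem{He} J.~J. Hebda, \emph{Parallel translation of curvature along geodesics}, Trans. Amer. Math. Soc. \textbf{299} (1987), 559--572.

\bibitem{HH} T.~Hotz and S.~Huckemann, \emph{Intrinsic means on the circle: uniqueness, locus and asymptotics}, Ann. Inst. Statist. Math. \textbf{67} (2015), 177--193.

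\bibitem{HLW} T.~Hotz, H.~Le and A.~T.~A. Wood, \emph{Central limit theorem for intrinsic Fr\'echet means in smooth compact Riemannian manifolds}, Probab. Theory Related Fields \textbf{189} (2024), 1219--1246.

\bibitem{KLM} J.~Kitagawa, C.~Letrouit and Q.~M\'erigot, \emph{Stability of optimal transport maps on Riemannian manifolds}, preprint, 2025.

\bibitem{LH} A.~Lytchak and S.~F. Huckemann, \emph{Zero probability of the cut locus of a Fr\'echet mean on a Riemannian manifold}, arXiv:2508.00747.

\bibitem{Na} Y.~Nakabayashi, \emph{Gaussian fluctuations of the gradient of the Fr\'echet function and nonstandard asymptotics of sample Fr\'echet means}, arXiv:2610.28301.

\bibitem{Pal} S.~Pal, \emph{A note on the cut-locus-corrected Fr\'echet mean central limit theorem}, arXiv:2611.07956.

\bibitem{QYY} R.~Qiu, Y.~Yao and Z.~Yu, \emph{Moving cut loci and Gaussian fluctuations of intrinsic Huber means on compact Riemannian manifolds}, arXiv:2611.15177.

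\bibitem{Sa} T.~Sakai, \emph{Riemannian geometry}, Translations of Mathematical Monographs, vol. 149, American Mathematical Society, 1996.

\bibitem{vdV} A.~W. van der Vaart, \emph{Asymptotic statistics}, Cambridge University Press, 1998.

\bibitem{WW} G.~Wei and W.~Wylie, \emph{Comparison geometry for the Bakry--Emery Ricci tensor}, J. Differential Geom. \textbf{83} (2009), 377--405.

\end{thebibliography}

\end{document}
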